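\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newcommand{\R}{{\mathbb R}}
\newcommand{\dd}{{\overrightarrow\partial}}
\newcommand{\supf}[2]{\delta^*(#1,#2)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{The Price of a Delta-Convex Structure:\\
Quasidifferentials of Functions with $q$ Linear Pieces\\
Need $q^{\Theta(n)}$ Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The directed subdifferential of a function that is linear on each of the $q$
maximal cones of a complete fan in $\R^n$ is a difference of two embedded
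polytopes. We show that in the worst case these polytopes must have
$q^{\Theta(n)}$ vertices, as soon as $q\ge n^{2n}$. Thus the classical
decomposition by a hyperplane arrangement is optimal up to a constant factor in
the exponent. The lower bound persists if a directed subdifferential of norm at
most one is only to be approximated with an error below $1/4$. The same order is
obtained for delta-convex decompositions of piecewise affine functions and for
the toric Chow lemma.
\end{abstract}

\noindent{\bf Key Words: } directed subdifferential, quasidifferential,
difference of convex (delta-convex, DC) functions, pairs of polytopes,
projective refinements of fans

\noindent{\bf MSC: } 49J52, 52B05, 26B25, 90C26, 14M25

\section{Introduction}

A quasidifferential in the sense of Demyanov and Rubinov \cite{DR} represents a
directional derivative by a pair of convex compact sets. Baier, Farkhi and
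Roshchina \cite{BFR} showed that the difference of these sets in the space of
directed sets \cite{BF}, the directed subdifferential, can be obtained from
iterated directional derivatives alone. Their motivation was that a pair is hard
to find and tends to inflate under calculus rules. One may ask whether the
inflation is merely the result of a poor choice of the pair. If the directed
subdifferential has a short description, is it always the difference, or close
to the difference, of two small polytopes?

Let $f:\R^n\to\R$ be linear on each of the $q$ maximal cones of a complete fan,
and let $N(n,q)$ be the number of vertices needed in the worst case by the two
polytopes of a best quasidifferential of $f$ at the origin. That such polytopes
exist goes back to Melzer \cite{Mel} and to Kripfganz and Schulze \cite{KS}.
Extending all walls of the fan to hyperplanes gives $N(n,q)\le q^{2n-2}$; for
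piecewise affine functions, a bound $q^{2n+1}$ is proved in \cite{HBDS}. Pairs
that are minimal with respect to inclusion are the subject of \cite{PU,Grz}. Tran
and Wang \cite{TW} found decompositions with the fewest pieces for fans in the
plane. Brandenburg, Grillo and Hertrich \cite[Problem~1.1]{BGH} ask for the
fewest pieces in general, and study the decompositions that are compatible with a
prescribed complex. These works leave open whether an exponent proportional to
$n$ is necessary.

We show that it is. For $n\ge5$ and $q\ge n^n$,
\begin{equation}\label{eq:main}
   \Big(\frac{q}{n^n}\Big)^{(n-4)/12}\;\le\;N(n,q)\;\le\;q^{2n-2}\;.
\end{equation}
In particular, $\log N(n,q)$ lies between two absolute multiples of $n\log q$ for
$q\ge n^{2n}$. The lower bound is stable in the Banach space of directed sets:
our directed subdifferentials have norm at most $1$ and stay at distance at least
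$1/4$ from all differences of polytopes with fewer vertices. The same two bounds
hold for the size of the smallest projective refinement of a complete fan, whose
existence is the toric Chow lemma \cite[Theorem~6.1.18]{CLS} (see \cite{Bak} for
recent effective constructions of smooth projective refinements).

As in \cite{BGH}, the pieces are required to meet face to face. This is the main
constraint on an example, because a subdivision introduced in one cone is passed
on to its neighbours. We meet it by using the optimal value of a minimax problem
in one variable. Only two terms of the maximum determine the solution, so there
are few cones. Nevertheless, if the data oscillate on $k$ scales, the convex part
of every decomposition has a linear piece involving $k$ different terms. We
locate this piece scale by scale, in the manner of a resisting oracle \cite{NY}.
The phenomenon is reminiscent of the gap between partitions and decision trees
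\cite{GPW}. The final count uses polygons in independent planes, a device
familiar from lower bounds for Minkowski sums (cf.~\cite{GS}). No results of
these three works are needed.

Section~\ref{SecPrelim} collects the notation, and Section~\ref{SecUpper} recalls
the classical upper bound. In Section~\ref{SecMinimax} we introduce the minimax
function and study the convex parts of its decompositions, first the monotone
ones and then all polyhedral ones. Section~\ref{SecMain} contains the
construction of the fan, the main theorem and its consequences.

\section{Directed Subdifferentials and Fans -- Basic Facts}\label{SecPrelim}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum
norm, $S_{n-1}$ for the unit sphere and $\Lip\varphi$ for the Euclidean Lipschitz
constant of $\varphi$. Convex compact sets are assumed to be nonempty. The
support function and the supporting face of such a set $C$ are
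\[
   \supf{l}{C}:=\max_{c\in C}\,\langle l,c\rangle\;,\qquad
   Y(l,C):=\{c\in C\,|\,\langle l,c\rangle=\supf{l}{C}\}\;.
\]
By \cite[Theorem~23.4 and Corollary~23.5.3]{Roc}, they are related through the
directional derivative:
\begin{equation}\label{eq:face}
   [\supf{\cdot}{C}]'(l;v)=\supf{v}{Y(l,C)}\;.
\end{equation}

For a DC function $\varphi:\R^n\to\R$ we may take \cite[Theorem~4.1]{BFR} as the
definition of the \emph{directed subdifferential} at the origin:
\[
   \dd\varphi(0)=
   \begin{cases}
      \big(\varphi'(0;l)\big)_{l=\pm1} & \text{for } n=1,\\[0.5ex]
      \big(\dd\varphi_l(0),\varphi'(0;l)\big)_{l\in S_{n-1}} & \text{for } n\ge2.
   \end{cases}
\]
Here $\varphi_l(\eta):=\varphi'(0;l+\Pi_l^{\top}\eta)$, and $\Pi_l^\top$ is a
fixed linear isometry of $\R^{n-1}$ onto $l^\perp$. The norm $\|\dd\varphi(0)\|$
is the supremum of all numbers $|\varphi'(0;l)|$ and, for $n\ge2$, of all norms
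$\|\dd\varphi_l(0)\|$. The directed subdifferential is linear in $\varphi$, and
for $\varphi=\supf{\cdot}{C}$ it is the embedded set $J_n(C)$ of \cite{BF}.

\begin{lemma}\label{lem:norm}
If $\varphi$ is a difference of two support functions on $\R^n$, $n\ge2$, then
\[
   \|\dd\varphi(0)\|\le\Lip\varphi\le\sqrt2\,\|\dd\varphi(0)\|\;.
\]
\end{lemma}
\begin{proof}
Neither a directional derivative nor a restriction to a hyperplane increases the
Lipschitz constant, which gives the first inequality. Let $\varphi$ be
differentiable at $l\in S_{n-1}$. The component of $\nabla\varphi(l)$ along $l$
is $\varphi(l)$, and the orthogonal component has length
$\max_{\|\eta\|=1}|\varphi_l'(0;\eta)|$. Both are bounded in absolute value by
$\|\dd\varphi(0)\|$. By homogeneity,
$\|\nabla\varphi\|\le\sqrt2\,\|\dd\varphi(0)\|$ almost everywhere.
\end{proof}

A \emph{fan} is a finite family of polyhedral cones, closed under taking faces,
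in which any two cones intersect in a common face. It is \emph{complete} if it
covers $\R^n$, \emph{pointed} if its cones contain no line, and \emph{rational}
if they are given by rational inequalities. A \emph{wall} is a common facet of
two maximal cones. The maximal cones of the \emph{normal fan} of a polytope $P$
are the domains of linearity of $\supf{\cdot}{P}$. Their number is the number
$|P|$ of vertices of $P$.

\begin{definition}
A function $f:\R^n\to\R$ \emph{has at most $q$ linear pieces} if it is linear on
each cone of a complete fan with at most $q$ maximal cones. By $N(n,q)$ we denote
the least number $N$ such that every such function can be written as
\begin{equation}\label{eq:pair}
   f=\supf{\cdot}{A}-\supf{\cdot}{B}
\end{equation}
with polytopes $A,B$ satisfying $|A|,|B|\le N$.
\end{definition}

Equation \eqref{eq:pair} says that $(A,-B)$ is a quasidifferential of $f$ at $0$.
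It is equivalent to $\dd f(0)=J_n(A)-J_n(B)$.

\begin{remark}\label{rem:cheap}
Every entry of $\dd f(0)$ is an iterated directional derivative along some
vectors $l_1,\dots,l_r$. It equals $\langle v,l_r\rangle$, where $v$ is the
gradient of $f$ on a maximal cone containing
$l_1+\theta l_2+\dots+\theta^{r-1}l_r$ for all small $\theta>0$. Since each cone
has fewer than $q$ walls, the entry can be found by a number of operations
polynomial in $n$ and $q$. In this sense the directed subdifferential itself does
not inflate.
\end{remark}

\section{The Classical Delta-Convex Structure}\label{SecUpper}

The contents of this section are known (cf.~\cite{KS,HBDS,BGH}). We include the
short arguments in order to fix the bound.

\begin{lemma}\label{lem:refine}
If $f$ is linear on each cone of the normal fan of a polytope $P$, then
\eqref{eq:pair} holds with polytopes satisfying $|A|,|B|\le|P|$.
\end{lemma}
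\begin{proof}
A function that is linear on the cones of a complete fan is convex if it is
convex across every wall, and $\supf{\cdot}{P}$ is strictly bent across every
wall of its normal fan. Hence $R\supf{\cdot}{P}-f$ is sublinear for large $R$. It
is the support function of the convex hull $B$ of its at most $|P|$ gradients.
Take $A:=RP$.
\end{proof}

\begin{prop}\label{prop:upper}
Let $n\ge2$. Every complete fan in $\R^n$ with at most $q$ maximal cones is
refined by the normal fan of a polytope with at most $q^{2n-2}$ vertices.
Consequently, $N(n,q)\le q^{2n-2}$.
\end{prop}
\begin{proof}
The walls span $W\le q^2/2$ hyperplanes, and we may assume $W\ge1$. The
arrangement of these hyperplanes refines the fan and is the normal fan of a sum
of $W$ segments. It has at most
$2\sum_{i<n}\binom{W-1}{i}\le2W^{n-1}\le q^{2n-2}$ chambers.
\end{proof}

\section{Delta-Convex Structures of a Minimax Function}\label{SecMinimax}

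Fix an integer $k\ge1$ and let $V:=(\R^2)^k$. A vector $\lambda\in V$ consists of
$k$ \emph{blocks} $\lambda_j=(\lambda_j^+,\lambda_j^-)$, and we speak of its plus
and minus coordinates. For $J\subset\{1,\dots,k\}$, let $V_J\cong(\R^2)^J$ be the
subspace of vectors whose blocks outside $J$ vanish, and let $\lambda_J$ be the
projection of $\lambda$ onto $V_J$. We use the following vectors:
\begin{itemize}
\item $e_j$ has $j$-th block $(1,1)$ and is zero elsewhere, and
      $e_J:=\sum_{j\in J}e_j$;
\item $d$ has all blocks equal to $(1,-1)$.
\end{itemize}
Inequalities between vectors and monotonicity of functions are understood
coordinatewise.

\subsection{A Curve with Bumps on $k$ Scales}

Put
\[
   K:=8k^3\;,\qquad \eps:=\frac1{32k(K+1)}\;.
\]
Define $w(0),\dots,w(K)\in V$ by $w(0):=0$ and
\[
   w(ik+j):=2(ik+j)\,d+e_j\qquad(0\le i<8k^2,\ 1\le j\le k)\;.
\]
These points advance in the direction $d$ and carry a bump that runs periodically
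through the blocks. We repeat this pattern on $k$ scales. For a word
$(a_1,\dots,a_k)\in\{0,\dots,K\}^k$ let
\[
   \gamma(a_1,\dots,a_k):=\sum_{r=1}^k\eps^r\,w(a_r)\;.
\]

\begin{lemma}\label{lem:curve}
Along the lexicographic order of words, all plus coordinates of $\gamma$ strictly
increase and all minus coordinates strictly decrease.
\end{lemma}
\begin{proof}
Each of the sequences $a\mapsto\pm w(a)_j^\pm$ has values in $[0,2K+1]$ and
increases by at least $1$ at every step. If two words first differ at position
$r$, then $\pm\gamma_j^\pm$ increases from the smaller word to the larger one by
at least $\eps^r-(2K+1)\eps^{r+1}/(1-\eps)>0$.
\end{proof}

Let $\xi(0),\xi(1),\dots,\xi((K+1)^k-1)$ be the points $\gamma(a_1,\dots,a_k)$ in
this order. Extend $\xi$ to a continuous curve $\xi:\R\to V$ that is affine
between consecutive integers of this range and has derivative $d$ outside it. By
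Lemma~\ref{lem:curve}, each $\xi_j^+$ is an increasing and each $\xi_j^-$ a
decreasing bijection of $\R$.

\begin{definition}
For $J\ne\emptyset$ and $\lambda\in V_J$ let
\begin{equation}\label{eq:F}
   F_J(\lambda):=\max\Big\{0,\ \min_{t\in\R}\ \max_{j\in J,\,\pm}
      \big(\lambda_j^\pm-\xi_j^\pm(t)\big)\Big\}\;.
\end{equation}
We set $F_\emptyset:=0$ and $F:=F_{\{1,\dots,k\}}$.
\end{definition}

As a function of $t$, the maximum over the plus coordinates is a decreasing
bijection of $\R$, and the maximum over the minus coordinates is an increasing
one. Therefore the minimum in \eqref{eq:F} is attained precisely at the unique
solution $t$ of
\begin{equation}\label{eq:balance}
   \max_{j\in J}\big(\lambda_j^+-\xi_j^+(t)\big)
   =\max_{j\in J}\big(\lambda_j^--\xi_j^-(t)\big)\;.
\end{equation}

To treat exact and approximate decompositions together, we use the following
notion.

\begin{definition}
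A convex function $g:V_J\to\R$ \emph{controls} $F_J$ if $g-F_J=h+E$, where $h$ is
convex and $\Lip E<1/\sqrt8$.
\end{definition}

\begin{exam}\label{ex:line}
If $\xi(t)$ is replaced by the straight line $td$, then \eqref{eq:balance} shows
that $F$ turns into
\[
   \max\Big\{0,\ \tfrac12\big(\max_j\lambda_j^++\max_j\lambda_j^-\big)\Big\}\;.
\]
This function is convex and controls itself, and each of its linear pieces
involves at most two blocks. We shall see that the bumps force a piece involving
all $k$ blocks.
\end{exam}

\subsection{Monotone Convex Parts}

A Lipschitz convex function is nearly affine on some stretch of a long line. On
that stretch it has to react to one of the bumps.

\begin{lemma}\label{lem:bump}
Let $\emptyset\ne D\subset\{1,\dots,k\}$, and let $\Phi:V_D\to\R$ be convex and
nondecreasing with $\Phi(v+se_D)=\Phi(v)+s$ for all $v$ and $s$. Then there are
$a\in\{1,\dots,K\}$ and $j\in D$ such that
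\[
   \Phi(w(a)_D)-\Phi(w(a)_D-e_j)\ge\frac1{2k}\;.
\]
\end{lemma}
\begin{proof}
The subgradients of $\Phi$ have nonnegative coordinates with sum $1$. For
$i=0,\dots,8k^2$ choose a subgradient $\pi^i$ at the point $2ik\,d_D$. The
numbers $\langle\pi^i,d_D\rangle$ lie in $[-1,1]$, so for some $i<8k^2$
\[
   \langle\pi^{i+1},d_D\rangle-\langle\pi^i,d_D\rangle\le\frac1{4k^2}\;.
\]
Choose $j\in D$ with $\langle\pi^i,e_j\rangle\ge1/k$ and put $a:=ik+j$. The
subgradient inequality and the monotonicity of the slopes along $\R d_D$ give
\begin{align*}
   \Phi(2a\,d_D+e_j)&\ge\Phi(2ik\,d_D)+2j\langle\pi^i,d_D\rangle+1/k\;,\\
   \Phi(2a\,d_D)&\le\Phi(2ik\,d_D)+2j\langle\pi^{i+1},d_D\rangle\;.
\end{align*}
The difference is at least $1/k-2k/(4k^2)=1/(2k)$.
\end{proof}

We apply the lemma once on every scale. A controlling function may be arbitrarily
steep, so $\Phi$ will be built from one of its sublevel sets. Each time a block
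is detected, we fix it slightly below the level at which it would matter for
$F_J$. The controlling function continues to depend on this block, whereas $F_J$
does not.

\begin{prop}\label{prop:monotone}
Let $g:V_J\to\R$ be convex and nondecreasing, and let $g$ control $F_J$. Then
there is a point $\lambda\in V_J$ such that $g(\lambda-e_j)<g(\lambda)$ for all
$j\in J$.
\end{prop}
\begin{proof}
Let $\rho_r:=\eps^r/(8k)$, so that
\begin{equation}\label{eq:rho}
   \rho_{r-1}=(4K+4)\,\eps^r\;.
\end{equation}
For $r=0,\dots,|J|$ we construct a set $D_r\subset J$ with $|J|-r$ elements, a
point $\gamma^r=\gamma(a_1,\dots,a_r,0,\dots,0)$ of the curve, a number
$s_r\ge\rho_r$ and a point $\lambda^r\in V_J$ with the following properties.
\begin{itemize}
\item[(a)] The coordinates of $\lambda^r-\gamma^r$ are equal to $s_r$ in the
   blocks from $D_r$, and are at most $s_r-\rho_r$ in the blocks from
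   $J\setminus D_r$.
\item[(b)] If $\lambda-\lambda^r\in V_{D_r}$ and
   $\|\lambda-\lambda^r\|_\infty\le\rho_r$, then $g(\lambda-e_j)<g(\lambda)$ for
   all $j\in J\setminus D_r$.
\end{itemize}
Then $\lambda^{|J|}$ is the required point. We start with $D_0:=J$,
$\gamma^0:=0$, $s_0:=1$ and $\lambda^0:=e_J$. Let $1\le r\le|J|$, assume that the
data with index $r-1$ are given, and write $D:=D_{r-1}$ and
$\mu:=\lambda^{r-1}$.

(i) We first show that
\begin{equation}\label{eq:strict}
   g(\mu+se_D)>g(\mu)\qquad\text{for all } s>0\;.
\end{equation}
By convexity it suffices to find $T>0$ with $g(\mu-Te_D)<g(\mu)$. If there is
none, then monotonicity implies that $g$ is constant on
$\{\mu-v\,|\,v\in V_D,\ v\ge0\}$. Fix $i\in D$ and consider
\[
   \psi(T):=F_J\big(\mu-\rho_{r-1}e_{D\setminus\{i\}}-Te_i\big)\qquad(T\ge0)\;.
\]
Since $F_J=g-h-E$ and $\|e_i\|=\sqrt2$, the function $\psi$ is the sum of a
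concave function and a function with Lipschitz constant $\kappa<1/2$. For
$0\le T\le\rho_{r-1}$, property (a) shows that \eqref{eq:balance} holds at the
point $\xi(t)=\gamma^{r-1}$, with both maxima attained in block $i$. Hence
$\psi(T)=s_{r-1}-T$ on this interval. The concave summand thus has average slope
at most $-1+\kappa$ on $[0,\rho_{r-1}]$, and therefore on every longer interval
$[0,T]$. We obtain $\psi(T)\le s_{r-1}-(1-2\kappa)T$ for all large $T$, which
contradicts $F_J\ge0$.

(ii) For $v\in V_D$ define
\[
   \Phi(v):=\min\big\{s\in\R\;\big|\;g\big(\mu+\eps^r(v-se_D)\big)\le g(\mu)\big\}\;.
\]
By monotonicity and \eqref{eq:strict}, the admissible numbers $s$ form a closed
half-line, and $|\Phi(v)|\le\|v\|_\infty$. The function $\Phi$ has a convex
epigraph, is nondecreasing, and satisfies $\Phi(v+se_D)=\Phi(v)+s$. Moreover,
\begin{equation}\label{eq:level}
   \Phi(v)\le0\quad\Longleftrightarrow\quad g(\mu+\eps^rv)\le g(\mu)\;.
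\end{equation}
Take $a$ and $j$ from Lemma~\ref{lem:bump}, and let
\[
   \theta:=\frac1{4k}-\Phi(w(a)_D)\;,\qquad v^*:=w(a)_D+\theta e_D\;.
\]
Then $\|w(a)\|_\infty\le2K+1$ and $|\theta|\le2K+2$. Also $\Phi(v^*)=1/(4k)$ and
$\Phi(v^*-e_j)\le-1/(4k)$. The function $\Phi$ is $1$-Lipschitz for the maximum
norm, so \eqref{eq:level} and monotonicity give
\begin{equation}\label{eq:detect}
   g(\mu+\eps^rv-e_j)\le g\big(\mu+\eps^r(v-e_j)\big)\le g(\mu)<g(\mu+\eps^rv)
\end{equation}
for all $v\in V_D$ with $\|v-v^*\|_\infty\le1/(8k)$.

(iii) Now put
\[
   a_r:=a,\quad D_r:=D\setminus\{j\},\quad s_r:=s_{r-1}+\eps^r\theta,\quad
   \lambda^r:=\mu+\eps^rv^*-\rho_re_j\;.
\]
Thus $\gamma^r=\gamma^{r-1}+\eps^rw(a)$, and \eqref{eq:rho} yields
$s_r\ge(2K+2)\eps^r\ge\rho_r$. Property (a) is immediate for the blocks from $D$.
In the blocks from $J\setminus D$ we have $\lambda^r=\mu$, while the coordinates
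of $\gamma^r+s_re_J$ differ from those of $\gamma^{r-1}+s_{r-1}e_J$ by at most
$(4K+3)\eps^r\le\rho_{r-1}-\rho_r$. So (a) holds there as well.

Let $\lambda$ be as in (b). Since $j\notin D_r$, we can write
$\lambda=\mu+\eps^rv$ with $v\in V_D$ and $\|v-v^*\|_\infty\le1/(8k)$. The
inequality in (b) for the new block $j$ follows from \eqref{eq:detect}. For the
blocks from $J\setminus D$ it follows from (b) with index $r-1$, because
$\|\lambda-\mu\|_\infty\le(4K+4)\eps^r=\rho_{r-1}$.
\end{proof}

\subsection{Polyhedral Convex Parts}

If a polyhedral function fails to be monotone in some block, we send this block
to minus infinity.

\begin{theorem}\label{thm:full}
Let $g(\lambda)=\max_{\nu\in I}(\langle p^\nu,\lambda\rangle+b^\nu)$, with a
finite set $I\ne\emptyset$, control $F_J$ on $V_J$. Then there is $\nu\in I$ such
that $p_j^\nu\ne(0,0)$ for all $j\in J$.
\end{theorem}
\begin{proof}
We use induction on $|J|$, the case $J=\emptyset$ being trivial. If $p^\nu\ge0$
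for all $\nu$, then $g$ is nondecreasing. Take the point $\lambda$ from
Proposition~\ref{prop:monotone} and an index $\nu$ that is active at $\lambda$.
Then $\langle p^\nu,e_j\rangle\ge g(\lambda)-g(\lambda-e_j)>0$ for all $j\in J$.

Otherwise there are $j\in J$ and a vector $\omega\in V_{\{j\}}$ with
$\omega_j^+,\omega_j^->0$ such that
$\beta:=\min_{\nu\in I}\langle p^\nu,\omega\rangle<0$. Let $I'$ be the set of
minimizing indices and let $J':=J\setminus\{j\}$. For $\lambda\in V_{J'}$ and
$T\to\infty$ we have
\[
   g(\lambda-T\omega)+\beta T\;\to\;
   g_1(\lambda):=\max_{\nu\in I'}\big(\langle p^\nu,\lambda\rangle+b^\nu\big)\;.
\]
For large $T$, block $j$ does not affect the value of \eqref{eq:F}, so
$F_J(\lambda-T\omega)=F_{J'}(\lambda)$. Write $g-F_J=h+E$ as in the definition of
control. Along a sequence $T\to\infty$, the functions
$E(\cdot-T\omega)-E(-T\omega)$ converge pointwise on $V_{J'}$ to a function $E_1$
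with $\Lip E_1\le\Lip E$. Hence $g_1-F_{J'}-E_1$ is a pointwise limit of convex
functions, and $g_1$ controls $F_{J'}$. By induction, there is $\nu\in I'$ such
that all blocks of $p^\nu$ from $J'$ are nonzero. Its block $j$ is nonzero
because $\langle p^\nu,\omega\rangle=\beta<0$.
\end{proof}

\section{Inflation of Quasidifferentials}\label{SecMain}

We now substitute a convex function with $m$ pieces for each coordinate of
$\lambda$. This multiplies the number of pieces of $F$ by only $m^2$. By
Theorem~\ref{thm:full}, the convex part is affected by all $k$ blocks at once.

\subsection{The Function and Its Fan}\label{SecFan}

Let $m\ge3$. We write the points of $\R^{3k+2}$ as $X=(x,y,z,u)$ with
$x\in\R^k$, $y\in V$ and $z,u\in\R$. For $1\le j\le k$ and $1\le i\le m$ consider
the linear forms
\[
   \ell_{j,i}^+(X):=y_j^++\sum_{r=1}^i(x_j-rz)\;,\qquad
   \ell_{j,i}^-(X):=y_j^-+\sum_{r=1}^i(2r-1)(x_j-rz)\;.
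\]
Their coefficients of $x_j$ are $i$ and $i^2$, respectively. Define
$\Lambda(X)\in V$ by $\Lambda_j^\pm(X):=\max_i\ell^\pm_{j,i}(X)$.

We homogenize the curve by setting $\xi(t,u):=u\,\xi(t/u)$ for $u>0$ and
$\xi(t,u):=td$ for $u\le0$. This map is linear on each cone of the complete fan
$\Delta$ in $\R^2$ with the $(K+1)^k+3$ rays through
\[
   (1,0),\quad(-1,0),\quad(0,-1),\quad\text{and}\quad(i,1)\ \text{ for }
   i=0,\dots,(K+1)^k-1\;.
\]
Our example is the positively homogeneous function
\begin{equation}\label{eq:f}
   f_{k,m}(X):=\max\Big\{0,\ \min_{t\in\R}\ \max_{j,\,\pm}
      \big(\Lambda_j^\pm(X)-\xi_j^\pm(t,u)\big)\Big\}\;.
\end{equation}
As in \eqref{eq:balance}, the minimum is attained at the unique point $t=\tau(X)$
where the maxima over the plus and the minus coordinates agree. Put
\[
   C_k:=2k^2\big((K+1)^k+3\big)\;.
\]

\begin{prop}\label{prop:fan}
The function $f_{k,m}$ is linear on each cone of a complete pointed rational fan
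with at most $C_km^2$ maximal cones. On each maximal cone, its gradient with
respect to $y$ has norm less than $1$.
\end{prop}
\begin{proof}
We deform a normal fan that belongs to the straight line of
Example~\ref{ex:line}. Let
\[
   M^\pm:=\max_{j,i}\ell_{j,i}^\pm\;,\qquad
   t_0:=\tfrac12(M^+-M^-)\;,\qquad s_0:=\tfrac12(M^++M^-)\;.
\]
Like every complete pointed fan in the plane, $\Delta$ is the normal fan of a
polygon $Q$. Consider
\begin{align*}
   G&:=Rs_0+|s_0|+\supf{(t_0,u)}{Q}\\
    &\phantom{:}=\max_{(\alpha,\beta),\,\iota}
      \Big(\frac{R+\iota+\alpha}2\,M^++\frac{R+\iota-\alpha}2\,M^-+\beta u\Big)\;,
\end{align*}
where $(\alpha,\beta)$ runs through the vertices of $Q$ and $\iota=\pm1$. For
large $R$ all coefficients of $M^\pm$ are positive. Then $G$ is the maximum of
$C_km^2$ linear forms, so it is the support function of a polytope with at most
$C_km^2$ vertices. Each maximal cone of the normal fan $\Sigma_0$ of this
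polytope is given by conditions
\begin{equation}\label{eq:cone}
   M^+=\ell^+_{j,i}\;,\qquad M^-=\ell^-_{j',i'}\;,\qquad \iota s_0\ge0\;,\qquad
   (t_0,u)\in Z
\end{equation}
with a maximal cone $Z$ of $\Delta$. These cones are rational. If both $X$ and
$-X$ satisfy \eqref{eq:cone}, then $s_0=t_0=u=0$ at $X$, and all forms
$\ell^\pm_{j,i}$ vanish at $X$. As $m\ge3$, this implies $X=0$. So $\Sigma_0$ is
pointed.

The map
\[
   \Psi(X):=\big(x,\ y+\xi(t_0(X),u)-t_0(X)\,d,\ z,\ u\big)
\]
is linear and rational on each cone \eqref{eq:cone}. We have
\[
   \Lambda(\Psi(X))-\xi(t_0(X),u)=\Lambda(X)-t_0(X)\,d\;,
\]
and the largest plus and the largest minus coordinate of this vector are both
equal to $s_0(X)$. Hence
\begin{equation}\label{eq:conj}
   \tau\circ\Psi=t_0\;,\qquad f_{k,m}\circ\Psi=\max\{0,s_0\}\;.
\end{equation}
In the same way, the map
$\Psi^*(X):=(x,\,y-\xi(\tau(X),u)+\tau(X)d,\,z,\,u)$ satisfies
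$t_0\circ\Psi^*=\tau$. It follows that $\Psi^*$ is the inverse of $\Psi$. A
bijection of $\R^{3k+2}$ that is linear on each cone preserves faces and
intersections. Therefore $\Psi(\Sigma_0)$ is a complete pointed rational fan with
as many maximal cones as $\Sigma_0$, and $f_{k,m}$ is linear on its cones by
\eqref{eq:conj}.

On a maximal cone, $f_{k,m}$ either vanishes or is obtained by eliminating $t$
from
\[
   f_{k,m}=\ell^+_{j,i}-\xi_j^+(t,u)=\ell^-_{j',i'}-\xi_{j'}^-(t,u)\;.
\]
The slopes of $\xi_j^+$ and $\xi_{j'}^-$ in $t$ are nonzero and have opposite
signs. In the second case the gradient with respect to $y$ thus has exactly two
nonzero entries, which are positive and have sum $1$.
\end{proof}

\subsection{Counting Vertices}

We shall see that $F$ occurs in the directional derivatives $f_{k,m}'(l;\cdot)$
for $m^k$ different directions $l$. By \eqref{eq:face}, each of them corresponds
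to a supporting face of $A$, to which Theorem~\ref{thm:full} applies.

\begin{prop}\label{prop:count}
Let $A\subset\R^{3k+2}$ be a polytope and let $B$ be convex and compact. Suppose
that
\[
   E:=\supf{\cdot}{A}-\supf{\cdot}{B}-f_{k,m}
\]
is Lipschitz with respect to $y$ with a constant $L<1/\sqrt8$. Then
$|A|\ge(m/2)^{k/2}$.
\end{prop}
\begin{proof}
For $\mathbf i=(i_1,\dots,i_k)\in\{1,\dots,m\}^k$ let
\begin{align*}
   U_{\mathbf i}&:=\{X\,|\,z>0,\ i_jz<x_j<(i_j+1)z\ \text{ for all } j\}\;,\\
   W_{\mathbf i}&:=\{X\,|\,u=0,\ \ell^+_{j,i_j}(X)=\ell^-_{j,i_j}(X)=0
                  \ \text{ for all } j\}\;.
\end{align*}
On the open cone $U_{\mathbf i}$ we have $\Lambda_j^\pm=\ell^\pm_{j,i_j}$. The
subspace $W_{\mathbf i}$ is freely parametrized by $(x,z)$, so it meets
$U_{\mathbf i}$. By avoiding finitely many proper subspaces of $W_{\mathbf i}$,
we find $l\in U_{\mathbf i}\cap W_{\mathbf i}$ such that a difference of two
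vertices of $A$ is orthogonal to $l$ only if it is orthogonal to all of
$W_{\mathbf i}$.

For $\lambda\in V$ put $X_\lambda:=(0,\lambda,0,1)$. Then $f_{k,m}(l)=0$, and for
$s>0$ we have $\Lambda(l+sX_\lambda)=s\lambda$ and
$f_{k,m}(l+sX_\lambda)=sF(\lambda)$. Together with \eqref{eq:face} this gives
\[
   \supf{X_\lambda}{Y(l,A)}-F(\lambda)
   =\supf{X_\lambda}{Y(l,B)}+E'(l;X_\lambda)\;.
\]
The first term on the right is convex in $\lambda$, and the second is
$L$-Lipschitz in $\lambda$. Fix a vertex $v$ of $Y(l,A)$. Then $F$ is controlled
by
\[
   g(\lambda):=\max\{\langle v'-v,X_\lambda\rangle\;|\;
      v'\text{ is a vertex of } Y(l,A)\}\;.
\]
By Theorem~\ref{thm:full}, the face $Y(l,A)$ has a vertex $v'$ for which the
$y$-component $p\in V$ of $v'-v$ has no zero block. Let $c\in\R^k$ be the
$x$-component of $v'-v$.

The vector $v'-v$ is orthogonal to $l$, and hence to $W_{\mathbf i}$. The vector
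with $x_j=1$, $y_j=-(i_j,i_j^2)$ and all other coordinates zero belongs to
$W_{\mathbf i}$. Therefore
\[
   p_j^-\,i_j^2+p_j^+\,i_j=c_j\qquad(j=1,\dots,k)\;.
\]
Since $p_j\ne(0,0)$, the $j$-th equation has at most two solutions $i_j$. We have
thus assigned to each of the $m^k$ tuples $\mathbf i$ an ordered pair $(v,v')$ of
vertices of $A$, and no pair is used more than $2^k$ times. Hence
$2^k|A|^2\ge m^k$.
\end{proof}

\subsection{The Main Theorem and Its Consequences}

\begin{theorem}\label{thm:main}
Let $n\ge5$ and $q\ge n^n$. There are a complete pointed rational fan $\Sigma$ in
$\R^n$ with at most $q$ maximal cones and a function $f$, linear on each cone of
$\Sigma$, such that $\|\dd f(0)\|\le1$ and the following holds. If $A$ is a
polytope, $B$ is a convex compact set and
\begin{equation}\label{eq:approx}
   \big\|\dd f(0)-\big(J_n(A)-J_n(B)\big)\big\|<\tfrac14\;,
\end{equation}
then
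\[
   |A|\ge\Big(\frac q{n^n}\Big)^{(n-4)/12}\;.
\]
In particular, \eqref{eq:main} holds, and for $q\ge n^{2n}$
\[
   q^{(n-4)/24}\le N(n,q)\le q^{2n-2}\;.
\]
\end{theorem}
\begin{proof}
Let $k:=\lfloor(n-2)/3\rfloor\ge(n-4)/3$. We have
\[
   36C_k\le96k^2(9k^3)^k\le(3k+2)^{3k+2}\le n^n\;.
\]
The middle inequality is checked directly for $k=1,2$, and for $k\ge3$ it follows
from $(3k+2)^{3k+2}\ge9k^2(27k^3)^k$. Put $m:=\lfloor\sqrt{q/(4C_k)}\rfloor$.
Then $m\ge3$, hence $m\ge\frac34\sqrt{q/(4C_k)}$, and
\[
   (m/2)^2\ge\frac{q}{36C_k}\ge\frac q{n^n}\;.
\]

Write $\R^n=\R^{3k+2}\times\R^b$ with $0\le b\le2$. For a rational $\theta>0$ let
\[
   S(x,y,z,u):=(\theta x,y,\theta z,\theta u)\;,\qquad f(X,X'):=f_{k,m}(SX)\;.
\]
By Proposition~\ref{prop:fan} we can choose $\theta$ so small that $\Lip f\le1$.
Then $\|\dd f(0)\|\le1$ by Lemma~\ref{lem:norm}. Let $\Sigma$ be the product of
the preimage under $S$ of the fan from Proposition~\ref{prop:fan} with the fan of
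orthants of $\R^b$. It has at most $4C_km^2\le q$ maximal cones.

By Lemma~\ref{lem:norm}, condition \eqref{eq:approx} implies
\[
   \Lip\big(\supf{\cdot}{A}-\supf{\cdot}{B}-f\big)<\frac{\sqrt2}4=\frac1{\sqrt8}\;.
\]
Compose this function with $X\mapsto(S^{-1}X,0)$. This turns $f$ into $f_{k,m}$
and replaces $A$ and $B$ by linear images. It increases neither $|A|$ nor the
Lipschitz constant with respect to $y$. Proposition~\ref{prop:count} now gives
\[
   |A|\ge(m/2)^{k/2}\ge(q/n^n)^{k/4}\ge(q/n^n)^{(n-4)/12}\;.
\]
The upper bound for $N(n,q)$ is Proposition~\ref{prop:upper}.
\end{proof}

We next drop homogeneity. Following \cite{BGH}, the number of \emph{pieces} of a
continuous piecewise affine function is the least number of maximal cells of a
polyhedral complex that covers $\R^n$ and on whose cells the function is affine.
The next statement determines the worst-case order in \cite[Problem~1.1]{BGH}
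when $q$ is large compared with $n$.

\begin{corollary}\label{cor:dc}
Let $n\ge5$ and $q\ge n^{2n}$. Every continuous piecewise affine function on
$\R^n$ with at most $q$ pieces is a difference $g-h$ of convex piecewise affine
functions with at most $q^{2n}$ pieces each. For some such function, in every
decomposition $g$ has at least $q^{(n-4)/24}$ pieces and $h$ has at least
$q^{(n-4)/24-1}$ pieces.
\end{corollary}
\begin{proof}
The first claim follows as in Section~\ref{SecUpper}, since $W\le q^2/2$ affine
hyperplanes cut $\R^n$ into at most $(W+1)^n$ cells. For the second, take $f$
from Theorem~\ref{thm:main}. If $f=g-h$, then differentiation at $0$ gives
\eqref{eq:pair} with the convex subdifferentials $A=\partial g(0)$ and
$B=\partial h(0)$. The vertices of $A$ are gradients of pieces of $g$, which
gives the bound for $g$. Each gradient of a piece of $g$ is the sum of one of the
at most $q$ gradients of $f$ and a gradient of a piece of $h$. This gives the
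bound for $h$.
\end{proof}

A complete fan is called \emph{projective} if it is the normal fan of a polytope.

\begin{corollary}\label{cor:chow}
Let $n\ge5$ and $q\ge n^n$. Every complete fan in $\R^n$ with at most $q$ maximal
cones has a projective refinement with at most $q^{2n-2}$ maximal cones. There is
such a fan, pointed and rational, all of whose projective refinements have at
least $(q/n^n)^{(n-4)/12}$ maximal cones.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop:upper}, Lemma~\ref{lem:refine} and
Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Maximal cones correspond to the torus fixed points of a complete toric variety
\cite{CLS}. Hence, for a complete $n$-dimensional toric variety with at most
$q\ge n^{2n}$ fixed points, the best projective model in the toric Chow lemma has
$q^{\Theta(n)}$ fixed points in the worst case. The obstruction cannot be read
off from the combinatorics of the fan: by the proof of
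Proposition~\ref{prop:fan}, our fan is combinatorially isomorphic to a projective
one.
\end{remark}

\section{Conclusions}

The inflation of quasidifferentials cannot be removed by a better choice of the
pair. For a function with $q$ linear pieces, each entry of the directed
subdifferential is available at a cost polynomial in $n$ and $q$
(Remark~\ref{rem:cheap}). A pair of polytopes that represents it, even with an
error below $1/4$, needs $q^{\Theta(n)}$ vertices in the worst case. This gives a
quantitative reason for working without a delta-convex structure, as proposed in
\cite{BFR}.

We have not determined the constant in the exponent. For fixed $n$ and
$q\to\infty$, our bounds place the exponent between $(n-4)/12$ and $2n-2$. They
also do not decide whether the inflation can be exponential in a power of $q$
when $n$ is much larger than $\log q$. Finally, the cones in our examples have
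many facets, and we do not know whether an exponent proportional to $n$ can occur
for simplicial fans.

\end{document}
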